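# Transitivity in Complex Markov Logic Networks: Parity and Liftability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether complex weights can make inference in Markov logic networks easier. We show that the transitivity formula, a standard obstacle to lifted inference, is domain-liftable at the weight $\pi i$, also in the presence of unary predicates and ground queries. The reason is a hidden symmetry: modulo 2, its count is a cubic form on Hermitian matrices over $\mathbb F_4$ whose leading part is unitarily invariant. For undirected graphs the symmetry is symplectic. We deduce a product formula for the signed count of relations by violations of transitivity, and the exact number of labelled graphs with an even number of triangles.

## 1 INTRODUCTION

Markov logic networks (MLNs) [1] describe distributions over relational structures by weighted first-order formulas. If every formula has at most two variables, inference takes time polynomial in the domain size [2, 3]. This fragment omits one of the most natural rules, *transitivity*:
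$$R(x,y)\wedge R(y,z)\Rightarrow R(x,z).$$
Beame et al. [4] put it on their list of formulas for which model counting is conjectured to be hard.

Kuželka [5] introduced *complex MLNs* ($\mathbb C$-MLNs) to gain expressivity, and argued that the existing lifted algorithms carry over to complex weights. Liftability is there something that a $\mathbb C$-MLN inherits from its real counterpart. Here we ask whether it can have more: *can complex weights make a formula liftable?* Our first contribution is a short proof that they can. The formulas in that proof are artificial, so the main question is whether it happens for formulas that are actually used.

Our second and main contribution is that it happens for transitivity. At the weight $\pi i$, transitivity and every other Boolean combination of its three atoms is domain-liftable (Theorem 1). Lifted algorithms normally exploit the $n!$ permutations of the domain. Ours exploits unitary and symplectic groups of order $2^{\Theta(n^2)}$, which act on possible worlds and preserve certain counts only modulo 2.

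Our last contribution is two closed forms. If $\operatorname{viol}(R)$ is the number of triples at which a relation $R$ on $n$ elements violates transitivity, then
$$\sum_R(-1)^{\operatorname{viol}(R)}=2^{\lceil n^2/2\rceil}\prod_{j=1}^{\lfloor n/2\rfloor}\left(2^{2j-1}+1\right)$$
(Theorem 2). We also find the exact probability that the random graph $G(n,1/2)$ has an even number of triangles (Theorem 3). It was known to be $1/2\pm2^{-\Omega(n)}$ [6]. It turns out to exceed $1/2$ for every $n$, by $2^{-n^2/8+O(n)}$.

## 2 BACKGROUND

This section fixes notation and states the results that we use without proof.

### 2.1 COMPLEX MARKOV LOGIC NETWORKS

Let $\Delta$ be a domain of size $n$ and $\Omega$ a set of possible worlds on it. Let $N(\alpha,\omega)$ be the number of groundings of $\alpha$ that are true in $\omega$. A $\mathbb C$-MLN [5] is a finite set of pairs $(\alpha_j,\mathbf w_j)$ with $\mathbf w_j\in\mathbb C^\ell$. The *weight* of a world is
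$$\sum_{k=1}^{\ell}\exp\Big(\sum_j[\mathbf w_j]_k\,N(\alpha_j,\omega)\Big),$$
and the $\ell$ summands are the *components*. The partition function $Z$ is the total weight of $\Omega$. When the weights divided by $Z$ form a distribution, the $\mathbb C$-MLN is *proper*.

### 2.2 DOMAIN LIFTABILITY

An inference problem is *domain-liftable* if it can be solved in time polynomial in $n$. Write $\psi(a)=(-1)^a$. We use two known facts.

**(F1)** There is a universal sentence whose weighted model count is $\#\mathrm P_1$-hard, where each predicate has weights $(1,1)$ or $(1,-1)$ for its true and false atoms [4, Theorem 3.1 and Lemma 3.3].

**(F2)** For a polynomial $f$ of degree at most 2 over $\mathbb F_2$, the sum $\sum_x\psi(f(x))$ is computable in time polynomial in the number of variables [7].

### 2.3 UNITARY AND SYMPLECTIC SPACES

A *space* is a finite-dimensional vector space $V$ over a field $\mathbb K$ with a nondegenerate form $(\cdot,\cdot)$ of one of two types: Hermitian with $\mathbb K=\mathbb F_4=\{0,1,\zeta,\zeta^2\}$ (*unitary*), or alternating with $\mathbb K=\mathbb F_2$ (*symplectic*). Adjoints are written $M^*$. We call a subspace *isotropic* if the form vanishes identically on it.

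The following facts are standard [8].

- Spaces of the same type and dimension are isometric. Isometries between subspaces extend to $V$ (Witt's theorem).
- A subspace of dimension $r$ lies in a nondegenerate subspace of dimension at most $2r$.
- A subspace that is not isotropic contains a *minimal* nondegenerate subspace, which is a line (unitary) or a plane (symplectic).
- For isotropic $U$ we can write $V=U\oplus V'\oplus U^\dagger$, where $U^\dagger$ is isotropic and dual to $U$, and $V'=(U\oplus U^\dagger)^\perp$.

Let $\nu_d$ and $\mu_d$ count the nonzero vectors with $(x,x)=0$ and $(x,x)=1$, respectively, in dimension $d$. In the symplectic case $\nu_d=2^d-1$. In the unitary case $\mu_d=(4^d-(-2)^d)/2$ and $\nu_d=4^d-1-\mu_d$.

## 3 LIFTABILITY AT COMPLEX WEIGHTS

### 3.1 A MOTIVATING EXAMPLE

The running example of [5] is $\{(\textit{heads}(x),[0,\pi i])\}$, which is uniform on the worlds with an even number of heads. Let us replace $\textit{heads}(x)$ by the negation of transitivity. The resulting $\mathbb C$-MLN is uniform on the relations with an even number of violations, and
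$$Z=2^{n^2}+\sum_R(-1)^{\operatorname{viol}(R)}.$$
The method of [5] would obtain the last sum from a model counting oracle for a three-variable sentence. Fact (F2) does not apply either, because $\operatorname{viol}$ is cubic in the ground atoms.

### 3.2 CAN COMPLEX WEIGHTS HELP?

We first check that real and imaginary weights can differ in complexity.

**Proposition 1.** *There is a finite set of quantifier-free formulas (with equality) whose partition function is $\#\mathrm P_1$-hard when all weights are $\ln 2$, and domain-liftable when all weights lie in $\pi i\mathbb Z$.*

*Proof.* Write the sentence of (F1) as a conjunction of clauses. For each clause $l_1\vee\dots\vee l_k$, introduce a new atom $\xi$ on the same variables, with weights $(1,-1)$, and replace the clause by the clauses $\xi\vee\neg l_j$. As in Skolemization [3], summing over $\xi$ gives 1 on a satisfied grounding and 0 otherwise. So the weighted model count is unchanged.

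Let $\alpha_1,\dots,\alpha_m$ be the new clauses, together with one atom with distinct variables for each predicate. The weighted model count is a signed sum of the numbers of worlds with given count vectors $(N(\alpha_j,\omega))_j$.

Choose $c$ so that $N(\alpha_j,\omega)<n^c$ and $|\Omega|<2^{n^c}$ for $n\ge2$. Let $\beta_j$ be $\alpha_j$ conjoined with a tautology in $jc$ new variables. At weights $\ln2$, the partition function of the $\beta_j$ is
$$\sum_\omega\big(2^{n^c}\big)^{\sum_jn^{(j-1)c}N(\alpha_j,\omega)}.$$
Its digits in base $2^{n^c}$ are the required numbers, which proves hardness. Each grounding of $\beta_j$ depends on at most two ground atoms, so (F2) handles weights in $\pi i\mathbb Z$. ∎

**Remark 1.** Weights in $\pi i\mathbb Z$ do not by themselves imply liftability. For a sentence $\Theta$, the partition function of $\{(\neg\Theta,[0,\pi i])\}$ is twice the number of models of $\Theta$.

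### 3.3 PARITY $\mathbb C$-MLNS

We can now define the class that we will lift.

**Definition 1 (Parity $\mathbb C$-MLN).** Take any number of unary predicates and one binary predicate $R$, without constants or equality. Let $\Omega$ consist of all worlds (the *directed* case) or of those in which $R$ is symmetric and irreflexive (the *undirected* case). A *parity $\mathbb C$-MLN* has formulas of three kinds:

1. Formulas without $R$, with arbitrary weights.
2. Quantifier-free formulas whose only $R$-atom is $R(x,y)$, for two different variables $x,y$, with weight entries in $\pi i\mathbb Z$.
3. Boolean combinations of $R(x,y)$, $R(y,z)$, $R(x,z)$, with weight entries in $\pi i\mathbb Z$ in the directed case and in $\frac{\pi i}{2}\mathbb Z$ in the undirected case.

The half-multiples matter because an undirected triangle has six groundings. At weight $\pi i/2$ it contributes the factor $-1$.

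**Example 1.** Give $\textit{sm}(x)$ any real weight. With four components we can condition on the event that transitivity and $\textit{sm}(x)\wedge R(x,y)\Rightarrow\textit{sm}(y)$ are each violated an even number of times. This is a proper parity $\mathbb C$-MLN.

## 4 RELATIONS AS SELF-ADJOINT OPERATORS

In this section we translate both cases of Definition 1 into one family of exponential sums.

### 4.1 AIRY SUMS: SETUP

For an operator $M$ on a space $V$, let $\theta(M)\in\mathbb F_2$ be its trace as an $\mathbb F_2$-linear map. Then $\theta(M^*)=\theta(M)$. Moreover, $\theta(M)=0$ when $M=M^*$. In the unitary case this holds because $\operatorname{tr}M\in\mathbb F_2$. In the symplectic case it holds because the diagonal entries in a symplectic basis come in equal pairs.

Let $\mathcal H(V)=\{M+M^*:M\in\operatorname{End}V\}$. In the unitary case these are all the self-adjoint operators, since $H=\zeta H+(\zeta H)^*$. In the symplectic case they are the $H$ for which the form $(Hx,y)$ is alternating. For $H=M+M^*$ and $\Lambda\in\mathcal H(V)$ put
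$$T(H)=\theta(M),\qquad\langle H,\Lambda\rangle=\theta(M\Lambda),\qquad\tau(H)=T(H^3)=\theta(MH^2).$$
By the two properties of $\theta$, these do not depend on the choice of $M$, and the pairing is symmetric. It is nondegenerate because $M$ is arbitrary. Also $T(H)=\langle H,I\rangle$ and $T(X^*HX)=\langle H,XX^*\rangle$. In the unitary case we simply have $\tau(H)=\operatorname{tr}H^3$ and $\langle H,\Lambda\rangle=\operatorname{tr}H\Lambda$.

**Definition 2 (Airy sum).** For $\Lambda\in\mathcal H(V)$ and $\varepsilon\in\{0,1\}$, let
$$F_V(\Lambda)=\sum_{H\in\mathcal H(V)}\psi\big(\tau(H)+\langle H,\Lambda\rangle\big),\qquad F^\varepsilon_V(\Lambda)=F_V(\varepsilon I+\Lambda).$$

The name refers to Kontsevich's matrix Airy function [9]. The sum is invariant under conjugating $\Lambda$ by isometries, so we also write $F_d$ when $\dim V=d$. Note that $F_0=1$.

### 4.2 THE DIRECTED CASE

Let $A\in\mathbb F_2^{n\times n}$ be the matrix of $R$ and let $J$ be the all-ones matrix. Working modulo 2, put
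$$|A|=\sum_{x,y}A_{xy},\qquad p(A)=\sum_{x,y,z}A_{xy}A_{yz},\qquad\kappa(A)=\sum_{x,y,z}A_{xy}A_{yz}A_{xz}.$$
The sums $\sum A_{xy}A_{xz}$ and $\sum A_{yz}A_{xz}$ are sums of squared degrees, so both equal $|A|$. Expanding $\kappa(A+J)$ therefore gives
$$\operatorname{viol}(A)\equiv\kappa(A)+p(A)=\kappa(A+J)+n|A+J|.\tag{1}$$

**Lemma 1.** *The map $A\mapsto H=\zeta A+\zeta^2A^{\mathsf T}$ is a bijection onto $\mathcal H(\mathbb F_4^n)$, and $\kappa(A)=\tau(H)$. For $L\in\mathbb F_2^{n\times n}$,*
$$\sum_A\psi\Big(\kappa(A)+\sum_{x,y}L_{xy}A_{xy}\Big)=F_n(\zeta L^{\mathsf T}+\zeta^2L).$$

*Proof.* The matrix $H$ is Hermitian and $A=\zeta H+\zeta^2H^{\mathsf T}$. Both sets have $2^{n^2}$ elements, so the map is bijective. In the expansion of $\operatorname{tr}H^3$, the terms $\operatorname{tr}A^3$ and $\operatorname{tr}(A^{\mathsf T})^3$ cancel. The mixed terms give $(\zeta^4+\zeta^5)\operatorname{tr}(A^2A^{\mathsf T})=\kappa(A)$. Finally, $\operatorname{tr}(L^{\mathsf T}A)=\operatorname{tr}\big(H(\zeta L^{\mathsf T}+\zeta^2L)\big)$. ∎

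### 4.3 THE UNDIRECTED CASE

We identify graphs with their adjacency matrices over $\mathbb F_2$. Let $t(G)$ be the number of triangles of $G$, $\operatorname{odd}(G)$ its set of vertices of odd degree, and $L\cdot G$ the number of edges it shares with a graph $L$. Call $G$ *even* if $\operatorname{odd}(G)=\emptyset$. Let $K_S$ be the clique on $S$.

Suppose $n$ is odd. The vectors of even weight form a symplectic space $V$ of dimension $n-1$, with orthogonal projection $\Pi=I+J$. Even graphs are the alternating forms with the all-ones vector $\mathbf 1$ in their radical. Hence they are exactly the elements of $\mathcal H(V)$.

**Lemma 2.** *Let $n$ be odd. For an even graph $A$ and any graph $L$, we have $\tau(A)\equiv t(A)$ and $\langle A,\Pi L\Pi\rangle\equiv L\cdot A$. If $|S|$ is even, then $s=\Pi K_S\Pi$ is an orthogonal projection of $V$ of rank $|S|$, and*
$$\sum_{G:\ \operatorname{odd}(G)=S}\psi\big(t(G)+L\cdot G\big)=\psi(L\cdot B)\,F_V(s+\Pi L\Pi),$$
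*where $B$ is the complete bipartite graph between $S$ and its complement.*

*Proof.* Let $M_A$ be the strict upper triangle of $A$. Then $A=\Pi M_A\Pi+(\Pi M_A\Pi)^{\mathsf T}$, so $\tau(A)=\operatorname{tr}(M_AA^2)\equiv3t(A)$. In the same way, $\langle\Pi L\Pi,A\rangle=\operatorname{tr}(M_LA)\equiv L\cdot A$.

Let $v$ be the indicator vector of $S$, so that $B=v\mathbf 1^{\mathsf T}+\mathbf 1v^{\mathsf T}$. Since $K_S\mathbf 1=v$, we get $s=K_S+B=\Pi+K_{\Delta\setminus S}$. The set $\Delta\setminus S$ has odd size, so $K_{\Delta\setminus S}$ is the orthogonal projection onto the even-weight vectors supported on it. This proves the claim about $s$.

The graphs with $\operatorname{odd}(G)=S$ are the graphs $A+B$ with $A$ even. Expanding the cubic polynomial $t$ gives
$$t(A+B)\equiv t(A)+t(B)+\sum_{x<y}B_{xy}(A^2)_{xy}+\sum_{x<y}A_{xy}(B^2)_{xy}.$$
Here $t(B)=0$. The first sum is $v^{\mathsf T}A^2(\mathbf 1+v)=(Av,Av)=0$. Since $B^2=vv^{\mathsf T}$, the second sum is $K_S\cdot A\equiv\langle A,s\rangle$. ∎

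## 5 COMPUTING AIRY SUMS

We now show that $F_V(\Lambda)$ can be computed efficiently for the operators $\Lambda$ that arise in inference.

### 5.1 THREE IDENTITIES

Let $U$ be isotropic. With respect to $V=U\oplus V'\oplus U^\dagger$, the elements of $\mathcal H(V)$ are
$$H=\begin{pmatrix}P&Y^*&D\\X&H'&Y\\D'&X^*&P^*\end{pmatrix},$$
where $P,X,Y$ are arbitrary, $H'\in\mathcal H(V')$, $D=W+W^*$ for an arbitrary $W:U^\dagger\to U$, and similarly for $D'$. We have $T(H)=\theta(P)+T(H')$.

Let $\mathcal H_U$ consist of the elements in which only $D$ may be nonzero, and $\mathcal N_U$ of those in which only $D$ and $Y$ may be nonzero. The size of $\mathcal N_U$ depends only on $k=\dim U$ and $d=\dim V$. We write it as $\eta_{k,d}=|\mathcal H_U|\,|\mathbb K|^{k(d-2k)}$.

An operator $H$ preserves $U$ exactly when $X=0$ and $D'=0$. If $\Lambda$ preserves $U$, and its blocks are marked by a subscript, the definition of the pairing gives
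$$\langle H,\Lambda\rangle=\theta(PP_\Lambda)+\langle H',\Lambda'\rangle+\theta(Y_\Lambda^*X)+\theta(W_\Lambda D').\tag{2}$$

When $D'=0$, the first two diagonal blocks of $H^3$ are
$$P^3+PY^*X+Y^*XP+Y^*H'X+DX^*X\quad\text{and}\quad H'^3+M+M^*,$$
where $M=XPY^*+H'XY^*+XY^*H'+XWX^*$. Cyclically equal terms cancel under $\theta$, and $\theta(XDX^*)=0$. Hence, for $D'=0$,
$$\tau(H)=\theta(P^3)+\tau(H')+\theta\big(Y^*(H'X+XP)\big)+\theta(WX^*X).\tag{3}$$

For a square matrix $Q$ over $\mathbb K$, put $f(Q)=\sum_P\psi(\theta(P^3+PQ))$, where $P$ runs over all matrices of the same size. For the empty matrix, $f=1$.

**Lemma 3.**

*(a) Let $V=E\perp V'$, and let $\Lambda$ have diagonal blocks $\Lambda_E,\Lambda'$ and off-diagonal block $\Lambda_{21}:E\to V'$. Then*
$$F_V^\varepsilon(\Lambda)=\sum_{C\in\mathcal H(E)}\ \sum_{X:E\to V'}\psi\big(\tau(C)+\langle C,\varepsilon I+\Lambda_E+X^*X\rangle+\theta(X^*\Lambda_{21})\big)\,F^\varepsilon_{V'}(\Lambda'+XX^*).\tag{4}$$

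*(b) If $\Lambda$ preserves an isotropic subspace $U$, then*
$$\sum_{B\in\mathcal N_U}F_V(\Lambda+B)=|\mathcal N_U|^2f(P_\Lambda)\,F_{V'}(\Lambda').\tag{5}$$

*(c) Let $U$ be isotropic of dimension $k$, and let $d'=\dim V-2k$. Then*
$$\sum_{\Lambda\in\mathcal H_U}F^\varepsilon_V(\Lambda)=|\mathcal H_U||\mathcal N_U|\sum_{U_0}\iota_j\,|\mathbb K|^{jk}f(\varepsilon I_{U_0})\,\eta_{j,d'}\,F^\varepsilon_{d'-2j}(0).\tag{6}$$
*Here $U_0$ runs over the subspaces of $U$ whose codimension $j$ satisfies $2j\le d'$, and $\iota_j=\prod_{l=0}^{j-1}|\mathbb K|^l\nu_{d'-2l}$.*

*Proof.* (a) Let $H$ have diagonal blocks $C,H'$ and off-diagonal block $X$. The $E$-block of $H^3$ is $C^3+(CX^*X+X^*XC)+X^*H'X$. Applying $T$ to the bracket gives $\theta(XCX^*)=0$. The other diagonal block is analogous, so
$$\tau(H)=\tau(C)+\tau(H')+\langle C,X^*X\rangle+\langle H',XX^*\rangle.$$
Also $\langle H,\Lambda\rangle=\langle C,\Lambda_E\rangle+\langle H',\Lambda'\rangle+\theta(X^*\Lambda_{21})$. Summing over $H'$ gives (4).

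(b) By (2), the sum over $B$ forces $X=0$ and $D'=0$, and contributes $|\mathcal N_U|$. By (2) and (3), the remaining summand does not depend on $Y$ or $D$, and it factors over $P$ and $H'$.

(c) The sum over $\Lambda$ forces $D'=0$. By (3), the sums over $Y$ and $D$ then force $H'X=XP$ and $X^*X=0$. So the left side is $|\mathcal H_U||\mathcal N_U|$ times the sum of
$$\psi\big(\theta(P^3+\varepsilon P)+\tau(H')+\varepsilon T(H')\big)$$
over the triples $(P,X,H')$ satisfying these two equations.

The second equation says that $X$ has isotropic image. There are $\iota_j$ such maps with a given kernel $U_0$. The first equation says that $P$ preserves $U_0$, and that $H'$ acts on $\operatorname{im}X\cong U/U_0$ as the induced map $\bar P$. By (3), applied inside $V'$, the sum over these $H'$ is
$$\eta_{j,d'}\,\psi\big(\theta(\bar P^3+\varepsilon\bar P)\big)\,F^\varepsilon_{d'-2j}(0).$$
This sign cancels the contribution of $\bar P$ to $\theta(P^3+\varepsilon P)$, leaving that of $P|_{U_0}$. Each restriction $P|_{U_0}$ has $|\mathbb K|^{jk}$ extensions to $U$. ∎

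### 5.2 OPERATORS OF BOUNDED RANK

The next lemma resembles domain recursion [2]. Instead of removing a domain element, it removes a line or a plane, chosen so that the rank of $\Lambda$ stays bounded.

**Lemma 4.** *For fixed $r$, the sum $F^\varepsilon_V(\Lambda)$ with $\operatorname{rank}\Lambda\le r$ is computable in time polynomial in $\dim V$.*

*Proof.* Assume $r\ge2$. In dimension $d$, the Gram–Schmidt process conjugates any such $\Lambda$ to an operator supported on the first $\min(d,2r)$ coordinates. There are $O(1)$ such operators. We tabulate their values by increasing $d$, treating Case 1 before Case 2. Let $U=\operatorname{im}\Lambda$, and note that $U$ is isotropic exactly when $\Lambda^2=0$.

*Case 1: $\Lambda=0$ or $\Lambda^2\ne0$.* Choose a minimal nondegenerate subspace $E$, inside $U$ if $\Lambda\ne0$, and apply (4). The subspace $U'=U\cap V'$ contains the images of $\Lambda'$ and $\Lambda_{21}$. Thus
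$$\operatorname{rank}(\Lambda'+XX^*)\le\dim U'+\dim E\le r,$$
and all the Airy sums on the right of (4) are already in the table.

It remains to group the exponentially many $X$. Write $V'=V_1\perp V_2$ with $U'\subseteq V_1$ and $\dim V_1\le2r$. The summand is unchanged when an isometry of $V_2$ is applied to $X$. The $V_1$-component of $X$ has $O(1)$ values. The $V_2$-component is a vector or a pair of vectors, and Witt's theorem gives its orbits:

- In the unitary case they have sizes $1$, $\nu_{\dim V_2}$ and $\mu_{\dim V_2}$.
- In the symplectic case, with $q=|V_2|$, there are the zero pair, three orbits of dependent pairs of size $q-1$ each, and two orbits of independent pairs of sizes $(q-1)(q/2-2)$ and $(q-1)q/2$.

Orbits of size zero are omitted. So (4) reduces to $O(1)$ terms with known multiplicities.

*Case 2: $\Lambda\neq0$ and $\Lambda^2=0$.* We proceed by increasing $k=\dim U$. The elements of $\mathcal H_U$ of rank $k$ include $\Lambda$. They correspond to the nondegenerate forms of the given type on $U^\dagger$, so they are conjugate under $GL(U)$, which acts on $V$ by isometries. The other elements of $\mathcal H_U$ have square zero and smaller rank, so their values are known. The right side of (6) involves only smaller dimensions. Hence (6) determines $F^\varepsilon_V(\Lambda)$.

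All the integers involved have $O(d^2)$ bits. ∎

### 5.3 FACTORIZATION

Lemma 4 is enough for the directed case. The projection $s$ of Lemma 2 can have large rank and large nullity, so the undirected case needs one more result.

**Lemma 5.** *Let $V=V_0\perp V_1$ be symplectic, with $\dim V_j=d_j$. If $\Lambda_0\in\mathcal H(V_0)$ is nilpotent and $\Lambda_1\in\mathcal H(V_1)$ is invertible, then*
$$F_V(\Lambda_0\oplus\Lambda_1)=2^{d_0d_1/2}F_{V_0}(\Lambda_0)F_{V_1}(\Lambda_1).$$

*Proof.* Fix $\Lambda_1$, and let $\delta(\Lambda_0)$ be the difference of the two sides. It is an isometry-invariant function on the nilpotent elements of $\mathcal H(V_0)$. Put $d_0=2m$ and $\rho=2^{md_1}$. A *Lagrangian* is an isotropic subspace of $V_0$ of dimension $m$.

*Step 1. For every Lagrangian $U$ and nilpotent $Q\in\operatorname{End}U$, the sum of $\delta(\Lambda_0)$ over all $\Lambda_0$ with $\Lambda_0|_U=Q$ is zero.*

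Consider the elements of $\mathcal H(V)$ that act as $Q$ on $U$ and as $\Lambda_1$ on $U^\perp/U\cong V_1$. They form a coset of $\mathcal N_U$. Each is nilpotent on $U$ and on $V/U^\perp$, and invertible on $U^\perp/U$. So the invertible part of its Fitting decomposition is a complement of $U$ in $U^\perp$, that is, the graph of a linear map $\varphi:V_1\to U$.

There are $\rho$ such maps. The isometry $u+v\mapsto u+\varphi(v)+v$ of $U^\perp$ extends to $V$, preserves the coset under conjugation, and carries $V_1$ to the graph of $\varphi$. Hence every $\varphi$ contributes equally to the left side of (5). The elements with $\varphi=0$ are the $\Lambda_0\oplus\Lambda_1$ with $\Lambda_0|_U=Q$. Since $|\mathcal N_U|=\rho|\mathcal H_U|$, we get
$$\sum_{\Lambda_0|_U=Q}F_V(\Lambda_0\oplus\Lambda_1)=\rho\,|\mathcal H_U|^2f(Q)F_{V_1}(\Lambda_1).$$
Applying (5) inside $V_0$ gives $\sum_{\Lambda_0|_U=Q}F_{V_0}(\Lambda_0)=|\mathcal H_U|^2f(Q)$. Step 1 follows.

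Now let $g$ be a real, similarity-invariant function on $m\times m$ matrices that vanishes outside the nilpotent ones. Define $g^\uparrow(\Lambda_0)=\sum_Ug(\Lambda_0|_U)$, summing over the Lagrangians preserved by $\Lambda_0$. This is an invariant function supported on nilpotent elements. By Step 1, $\delta$ is orthogonal to every $g^\uparrow$. It therefore suffices to show that every invariant function on the nilpotent elements is some $g^\uparrow$. The space of functions $g$ has dimension equal to the number of partitions of $m$, so the next two steps finish the proof.

*Step 2. The map $g\mapsto g^\uparrow$ is injective.*

We have
$$\sum_{\Lambda_0}g^\uparrow(\Lambda_0)^2=\sum_{U_1,U_2}\ \sum_{\Lambda_0\text{ preserving }U_1,U_2}g(\Lambda_0|_{U_1})\,g(\Lambda_0|_{U_2}).$$
Fix Lagrangians $U_1,U_2$. Put $U=U_1\cap U_2$ and write $U_j=U\oplus B_j$. Then $B_1$ and $B_2$ are dual, and we use the block form of Section 5.1 with $V'=B_1\oplus B_2$. An operator preserves both Lagrangians exactly when it preserves $U$ and its middle block is $Q\oplus Q^*$ for some $Q\in\operatorname{End}B_1$. The blocks $P$, $Q$, $D$ and the restrictions of $Y^*$ to $B_1$ and $B_2$ vary independently. So the inner sum is
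$$|\mathcal H_U|\sum_{P,Q}\bar g(P,Q)\,\bar g(P,Q^{\mathsf T}),\qquad\text{where }\ \bar g(P,Q)=\sum_Cg\begin{pmatrix}P&C\\0&Q\end{pmatrix}.$$
A matrix is similar to its transpose, so this is a sum of squares. It is positive when $U_1=U_2$ and $g\ne0$.

*Step 3. The number of nilpotent orbits in $\mathcal H(V_0)$ is at most the number of partitions of $m$.*

Let $\Lambda_0^k=0\ne\Lambda_0^{k-1}$, and choose $x,y$ with $(\Lambda_0^{k-1}x,y)=1$. Multiplying $y$ by a polynomial in $\Lambda_0$ with constant term 1, we can arrange that $(\Lambda_0^jx,y)=0$ for $j<k-1$. Also $(\Lambda_0^jz,z)=0$ for all $z$ and $j$. Thus the vectors $\Lambda_0^jx,\Lambda_0^jy$ with $j<k$ span a nondegenerate invariant subspace of dimension $2k$, whose structure depends only on $k$. We split it off and continue in its orthogonal complement. The resulting partition of $m$ determines the orbit. ∎

**Corollary 1.** *For fixed $r$ and symplectic $V$, the sum $F_V(\Lambda)$ is computable in polynomial time whenever $\operatorname{rank}(\Lambda^2+\Lambda)\le r$.*

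*Proof.* The Fitting decomposition $\Lambda=\Lambda_0\oplus\Lambda_1$ is orthogonal because $\Lambda$ is self-adjoint. Since $\Lambda_0+I$ and $\Lambda_1$ are invertible, $\Lambda_0$ and $\Lambda_1+I$ have rank at most $r$. Apply Lemmas 5 and 4. ∎

## 6 PARITY $\mathbb C$-MLNS ARE DOMAIN-LIFTABLE

To make exact arithmetic possible, we assume that $e^w$ is algebraic for every weight entry $w$.

**Theorem 1.** *Fix a parity $\mathbb C$-MLN and an integer $r$. Given $\Delta$ and a conjunction of ground literals, at most $r$ of which involve $R$, the total weight of the worlds satisfying the conjunction is computable in time polynomial in $|\Delta|$. In particular, this holds for the partition function and, if the $\mathbb C$-MLN is proper, for the probabilities of such queries.*

*Proof.* It suffices to treat one component. Partition $\Delta$ according to the unary literals of the query, giving each constant that occurs in an $R$-literal its own part. There are $O(1)$ parts. Up to permutations within parts, there are polynomially many interpretations of the unary predicates, and their multiplicities are products of multinomial coefficients.

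Fix one interpretation consistent with the query, and refine the parts by it into $O(1)$ *classes*. Formulas of the first kind now contribute a constant. Formulas of the second kind contribute $\pm\psi(\sum L_{xy}A_{xy})$, where $L_{xy}$ depends only on the classes of $x$ and $y$. The indicator of an $R$-literal is $(1\pm\psi(A_{ab}))/2$. Expanding these indicators gives at most $2^r$ terms of the same form. It remains to sum each term over $R$ against the factor from the formulas of the third kind.

*Directed case.* Write each formula of the third kind as a multilinear polynomial in its three atoms. By Section 4.2, its count modulo 2 is a combination of $1$, $|A|$, $p(A)$ and $\kappa(A)$. So we must compute
$$\sum_A\psi\Big(c\,\kappa(A)+c'p(A)+\sum L_{xy}A_{xy}\Big),\qquad c,c'\in\mathbb F_2,$$
where $L$ has bounded rank. If $c=0$, we use (F2). If $c=c'=1$, the substitution $A\mapsto A+J$ and (1) reduce to $c'=0$, changing $L$ by a multiple of $J$. If $c=1$ and $c'=0$, Lemma 1 gives an Airy sum of bounded rank, and Lemma 4 applies.

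*Undirected case.* The count of a formula of the third kind is an integer combination of $1$, twice the number of edges, $\sum_x\deg(x)^2$ and $6t(G)$. Moreover, $\sum_x\deg(x)^2\equiv|\operatorname{odd}(G)|\pmod4$. So it suffices to compute
$$\sum_{G:\ \operatorname{odd}(G)=S}\psi\big(c\,t(G)+L\cdot G\big),\qquad c\in\mathbb F_2,$$
where adjacency of distinct vertices in $L$ depends only on their classes. Up to permutations within classes, there are polynomially many sets $S$. If $c=0$, this is the sum of a character over an affine space, which Gaussian elimination evaluates.

Let $c=1$ and let $n$ be odd. By Lemma 2 the sum is $\pm F_V(\Lambda)$ with $\Lambda=\Pi(K_S+L)\Pi$. This matrix differs from a diagonal $0/1$ matrix by a matrix of bounded rank. Thus $\Lambda^2+\Lambda$ has bounded rank, and Corollary 1 applies.

If $n$ is even, add a vertex $\infty$. The indicator that $\infty$ is isolated equals
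$$2^{-n}\sum_{C\subseteq\Delta}\psi(\text{number of edges between }\infty\text{ and }C).$$
Up to symmetry there are polynomially many sets $C$. Each gives an instance of the odd case with $O(1)$ classes. ∎

## 7 CLOSED FORMS

Without unary predicates, the recursions of Section 5 can be solved.

### 7.1 VIOLATIONS OF TRANSITIVITY

**Theorem 2.** *Summing over all binary relations on $n$ elements,*
$$\sum_R(-1)^{\operatorname{viol}(R)}=2^{\lceil n^2/2\rceil}\prod_{j=1}^{\lfloor n/2\rfloor}\left(2^{2j-1}+1\right).$$

*Proof.* In the unitary space of dimension $n$, let $a_n=F_n(0)$. Let $b_n$ and $c_n$ be the values of $F_n(xx^*)$ for $x\ne0$ with $(x,x)=1$ and $(x,x)=0$, respectively. By (1) and Lemma 1, the required sum is $F_n(nJ)$. Since $J=\mathbf 1\mathbf 1^*$, it equals $a_n$ for even $n$ and $b_n$ for odd $n$.

Identity (4) with $E$ a line gives
$$a_{2m+2}=2\mu_{2m+1}b_{2m+1},\qquad b_{2m+1}=2(a_{2m}+\nu_{2m}c_{2m}).$$
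Identity (6) with $k=1$ gives, for $m\ge1$,
$$a_{2m}+c_{2m}=2^{4m}\big(a_{2m-2}+2^{4m-7}\nu_{2m-2}\,a_{2m-4}\big).$$
Here $\mu_{2m+1}=4^m(2^{2m+1}+1)$ and $\nu_{2m}=(4^m-1)(2^{2m-1}+1)$. Terms containing $\nu_0=0$ are omitted.

We prove by induction on $m$ that
$$b_{2m+1}=2^{2m+1}a_{2m},\qquad a_{2m+2}=2^{4m+2}(2^{2m+1}+1)\,a_{2m}.$$
The second equation follows from the first, and the first is clear for $m=0$. For $m\ge1$, the induction hypothesis gives $2^{4m-7}\nu_{2m-2}a_{2m-4}=\frac12(4^{m-1}-1)a_{2m-2}$. Hence
$$a_{2m}+c_{2m}=2^{4m-2}(2^{2m-1}+2)\,a_{2m-2}.$$
Using the hypothesis again, $c_{2m}=a_{2m}/(2^{2m-1}+1)$. Therefore $b_{2m+1}=2\cdot4^ma_{2m}$, as claimed. The formula now follows from $a_0=1$. ∎

### 7.2 TRIANGLES

Define $g_{-1}=g_0=h_{-1}=h_0=1$ and, for $m\ge0$,
$$g_{m+1}=2(4^m-1)g_{m-1},\qquad h_{m+1}=2h_m+2(4^m-1)h_{m-1}.$$
From index 0, these sequences begin $1,0,6,0,756$ and $1,2,10,80,1420$.

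**Theorem 3.** *Let $n\ge1$ and $m=\lfloor n/2\rfloor$. Let $S\subseteq\Delta$ have size $2a$, and put $b=m-a$. Then*
$$\sum_{G:\ \operatorname{odd}(G)=S}(-1)^{t(G)}=2^{m(m-1)}\cdot\begin{cases}h_a\,g_b&n\text{ odd},\\h_{a-1}\,g_{b-1}&n\text{ even}.\end{cases}$$
*Multiplying by $\binom n{2a}$ and summing over $a$ gives the number of labelled graphs with an even number of triangles minus the number with an odd number.*

*Proof.* We first compute the symplectic sums $y^\varepsilon_m=F^\varepsilon_{2m}(0)$. On a plane $E$ we have $\mathcal H(E)=\{0,I\}$ and $\tau(I)=T(I)=1$. So $y_0^\varepsilon=1$ and $y_1^\varepsilon=2\varepsilon$. A map $X:E\to V'$ is a pair of vectors $x_1,x_2$, and $X^*X=(x_1,x_2)I$. For $m\geq1$, identity (4) thus reads
$$y^\varepsilon_{m+1}=2\sum_{(x_1,x_2)\equiv1+\varepsilon}F^\varepsilon_{2m}(XX^*).$$

For $\varepsilon=0$ there are $(4^m-1)2^{2m-1}$ pairs. For each, $XX^*$ is the orthogonal projection onto a plane, and Lemma 5 gives $F_{2m}(XX^*)=2^{2m-1}y^0_{m-1}$.

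For $\varepsilon=1$, the $3\cdot4^m-2$ dependent pairs give $XX^*=0$. The other $2(4^m-1)(4^{m-1}-1)$ pairs give operators of rank 2 with square zero. These are all conjugate, so they have a common value $z$. Identity (5), with $U$ a line and $\Lambda=I$, gives $y^1_m+(4^{m-1}-1)z=2^{4m-3}y^1_{m-1}$, which eliminates $z$.

In both cases we obtain
$$y^\varepsilon_{m+1}=\varepsilon\,2^{2m+1}y^\varepsilon_m+2^{4m-1}(4^m-1)\,y^\varepsilon_{m-1}.$$
Hence $y^0_m=2^{m(m-1)}g_m$ and $y^1_m=2^{m(m-1)}h_m$. By Lemma 5, an orthogonal projection $s$ of rank $2a$ and nullity $2b$ satisfies
$$F(s)=4^{ab}y_a^1y_b^0=2^{(a+b)(a+b-1)}h_ag_b.\tag{7}$$
Together with Lemma 2, this proves the theorem for odd $n$.

Now let $n=2m$. Join a new vertex $\infty$ to $S$, and use Lemma 2 on $\Delta\cup\{\infty\}$. Let $v$ and $u$ be the indicator vectors of $S$ and $\Delta\setminus S$. The graphs $G$ correspond to the even graphs $H$ with $H(u+v)=v$, and
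$$t(G)\equiv t(H)+K_S\cdot H\equiv\tau(H)+\langle H,s\rangle.$$

We have $sv=v$ and $su=0$, and $U=\operatorname{span}(u,v)$ is isotropic. Choose $U^\dagger$ separately in the two eigenspaces of $s$, so that $s$ is block diagonal, with middle block $s'$. Since $(H(u+v),v)=(v,v)=0$ and the form $(Hx,y)$ is alternating, we have $D'=0$. The condition on $H$ becomes $P(u+v)=v$ and $X(u+v)=0$.

By (2) and (3), summing over $Y$ forces $H'X=XP$. Applying this to $u+v$ gives $Xv=0$, and so $X=0$. The required sum is therefore
$$|\mathcal N_U|\,F_{V'}(s')\sum_{P:\ P(u+v)=v}\psi\big(\theta(P^3+Ps|_U)\big).$$

If $ab=0$, then $U$ is a line and $|\mathcal N_U|=4^{m-1}$. The only $P$ is $s|_U$, and the last sum is 1.

If $ab>0$, then $|\mathcal N_U|=2\cdot16^{m-2}$, and $s'$ has rank $2a-2$ and nullity $2b-2$. In the basis $u,v$ we have $P=\begin{pmatrix}\alpha&\alpha\\\beta&1+\beta\end{pmatrix}$ with $\alpha,\beta\in\mathbb F_2$. The argument of $\psi$ equals $\alpha(1+\beta)$, so the last sum is 2.

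In both cases, applying (7) to $s'$ gives the stated value. ∎

**Corollary 2.** *In $G(n,1/2)$, the difference $\Pr[t\text{ even}]-\Pr[t\text{ odd}]$ is positive for every $n$. It is $\Theta(2^{-m(m+1)/2})$ for $n=2m$, and $\Theta(n\,2^{-m(m+3)/2})$ for $n=2m+1$.*

*Proof.* All the terms in Theorem 3 are nonnegative, and the term $a=m$ is positive. The numbers $\tilde h_m=2^{-m(m+1)/2}h_m$ satisfy $\tilde h_0=\tilde h_1=1$ and
$$\tilde h_{m+1}=2^{-m}\tilde h_m+(1-4^{-m})\tilde h_{m-1}.$$
So they lie between $\prod_{j\ge1}(1-4^{-j})$ and $\prod_{j\ge1}(1+2^{-j})$. Also $0\le g_m\le h_m$.

Divide the contribution of each $a$ to the difference by the power of 2 in the statement. The result is $O\big(\binom n{2a}2^{-ab}\big)$, and for $a=m$ it is $\Theta\big(\binom n{2m}\big)$. The term $a=0$ is $O(1)$. For $k=\min(a,b)\ge1$ we have $\binom n{2a}2^{-ab}\le n^{2k+1}2^{-km/2}$, so the remaining terms sum to $o(1)$. ∎

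### 7.3 AN EXAMPLE

For $n=1,\dots,5$, Theorem 2 gives $2,\ 12,\ 96,\ 6912,\ 221184$. For $n=1,\dots,7$, Theorem 3 gives
$$\sum_G(-1)^{t(G)}=1,\ 2,\ 6,\ 32,\ 224,\ 2944,\ 51968.$$
On four vertices, for instance, there are $41$, $16$, $6$ and $1$ graphs with $0$, $1$, $2$ and $4$ triangles, and $41-16+6+1=32$.

## 8 RELATED WORK

The closest work is Kuželka's [5]. It supplies the model, the use of $[0,\pi i]$ to impose parity, and the view of partition functions at imaginary weights as Fourier coefficients of count distributions. There the coefficients come from a model counting oracle. We compute some of them directly, for formulas outside the fragments where such an oracle is known to be efficient.

Two-variable liftability has since been extended to counting quantifiers [10], modulo counting quantifiers [11] and ordered domains [12]. The quantifiers of [11] count witnesses of two-variable formulas, whereas we count triples. Some theories with more variables are liftable too, including symmetric transitivity as a hard constraint [13] and the uniform one-dimensional fragment [14]. We know of no earlier polynomial-time algorithm for transitivity of an unrestricted relation at a finite weight with $e^w\ne1$. Tractability of quadratic exponential sums, on which Proposition 1 rests, is well known [7, 15].

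The number of triangles modulo an integer was studied by Loebl, Matoušek and Pangrác [16] and by Kolaitis and Kopparty [6]. Gilmer and Kopparty [17] bounded its characteristic function. These works give estimates, and they cover moduli or edge probabilities that we do not. Theorem 3 is an exact evaluation for modulus 2 and edge probability $1/2$.

Several of our tools have precedents. Mohar [18] encoded digraphs by complex Hermitian matrices with roots of unity as entries, and Lemma 1 uses an analogue over $\mathbb F_4$. Switching a graph of odd order to an even graph is classical [19]. Identity (5) is a version of the compatibility of the Fourier transform with Harish-Chandra restriction on finite Lie algebras [20]. Traces of powers of matrices over finite fields were studied by Gorodetsky and Rodgers [21]. Factorizations like Lemma 5 are known for matrix Kloosterman sums on $GL_n$ [22].

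## 9 CONCLUSIONS

We asked whether complex weights can make formulas liftable, and showed that they can for transitivity and for triangles. Modulo 2, the counts of these formulas have unitary and symplectic symmetries. These yield a domain-lifted algorithm for parity $\mathbb C$-MLNs and two exact enumeration formulas.

The method is limited to the weights of Definition 1. A nonzero real weight on $R(x,y)$ or on transitivity destroys the symmetry, and we make no claim about such weights. We also do not know whether the distribution of the number of triangles modulo 3 or 4 can be computed in polynomial time.
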